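# Asymptotically Optimal Welfare Approximation under Exact Ex-Ante Proportionality for Subadditive and XOS Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

A lottery over allocations of indivisible goods is *ex-ante proportional* if each of the $n$ agents expects at least $1/n$ of her value for all the goods. We study the problem of maximizing expected utilitarian welfare under this constraint. The standard reductions to approximate welfare maximization scale every utility by the approximation factor, and so violate it.

We show that for monotone subadditive valuations accessed by demand queries, the constraint can be met **exactly**, in expected polynomial time, with at least $1/2-O(1/\sqrt n)$ of the welfare of the best proportional lottery. For XOS valuations the ratio is $1-(1-1/n)^{n-1}$. As $n$ grows, these ratios approach $1/2$ and $1-1/e$, which are the best possible even without a fairness constraint.

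Both results follow from a new kind of rounding theorem for $n\ge3$ agents. It gives every agent a convex combination of her fractional utility and her proportional share. We also prove that no constant ratio is possible if proportionality is replaced by ex-ante envy-freeness or by domination of an arbitrary reference lottery, or if only value queries are allowed.

## 1 Introduction

Lotteries make fair division easy. If all the goods go to a uniformly random agent, then everybody receives her proportional share in expectation. This lottery can waste almost all the available welfare, while an algorithm that pursues only welfare can leave an agent with nothing. A designer would like to keep the promise that the fair lottery makes to each agent, and to obtain as much welfare as that promise allows.

Høgsgaard, Karras, Ma, Rathi and Schwiegelshohn [HKM+23] cast this tension as an interpolation problem between a *fair prior* $p^f$ and an approximate welfare maximizer. They optimize over the lotteries within total variation distance $\alpha$ of $p^f$ and essentially preserve the approximation factor. Total variation does not protect individuals: an agent who is served with probability below $\alpha$ can lose everything. Their algorithm Simple-Mix runs the welfare maximizer with probability $\alpha$ and the prior otherwise, and they observe that it also leaves every agent a $1-\alpha$ fraction of her prior utility.

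Suppose that this individual guarantee is the constraint, and that we compete with the best lottery satisfying it. Then mixing is not enough. If agent $i$ wants only good $i$, the welfare-optimal allocation is proportional. Yet Simple-Mix, applied to the lottery above, obtains at most an $\alpha+(1-\alpha)/n$ fraction of its welfare.

Rounding a linear program is not enough either. The usual roundings move the vector of utilities towards the origin, so an agent whose constraint is tight falls below her share. A constraint can be enforced only if the rounding moves utilities *towards the fair prior*. This paper asks whether such a rounding exists when welfare maximization is itself intractable.

### Our Contribution

Let $\mu_i$ be the proportional share of agent $i$. For $n\ge3$ monotone subadditive agents with demand queries, we round any solution $x$ of the configuration LP to a lottery $p$ with

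$$u_i(p)\ \ge\ c\cdot u_i(x)+(1-c)\cdot\mu_i\qquad\text{for every agent } i, \tag{1}$$

where $c$ is bounded below by a positive absolute constant. The two coefficients sum to exactly one, and there is no error term. The agents therefore fare as if Simple-Mix had been run with an *exact* optimizer over fair lotteries, although no efficient exact optimizer exists.

Our results are the following. Both algorithms use demand queries and run in expected polynomial time.

- **Subadditive valuations** (Theorem 3.1). Inequality (1) holds with $c=1/2-2/\lfloor\sqrt n\rfloor$ for $n\ge49$, and with $c=1/1000$ for $3\le n\le48$. This gives an exactly proportional lottery with a $c+(1-c)/n$ fraction of the optimal proportional welfare.
- **XOS valuations** (Theorem 4.1). A simpler algorithm attains $c=1-(1-1/n)^{n-2}$ for $n\ge3$, and hence the welfare ratio $1-(1-1/n)^{n-1}$.
- **Tightness** (Theorem 4.3). The limits $1/2$ and $1-1/e$ cannot be improved. For two subadditive agents, no efficient algorithm attains (1) with a constant $c>0$.
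- **Limits** (Theorems 5.1 and 5.2). For XOS valuations, the best ratio is $\Theta(\alpha)$ when the prior is arbitrary and each agent may lose an $\alpha$ fraction. It is $O(1/\sqrt n)$ under ex-ante envy-freeness. With value queries alone, the ratio under exact proportionality is $O(1/\sqrt n)$ for odd $n$, even for submodular valuations.

To our knowledge, no constant ratio under exact ex-ante proportionality was previously known for either class. Our subadditive constant is weak for small $n$, and we do not determine the optimal ratio for each fixed $n$. We make no claims about ex-post fairness or incentives.

### Additional Related Work

Without fairness constraints, Feige [Fei09] obtained the ratios $1/2$ for subadditive and $1-1/e$ for XOS valuations. Dobzinski, Nisan and Schapira [DNS10] proved matching communication lower bounds, and Ezra et al. [EFN+19] settled the case of two subadditive agents.

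The closest results on fair lotteries are those of Kawase and Sumita [KS20] and Hartman et al. [HAHS25]. They reduce max-min and leximin fairness to approximate welfare maximization, and the approximation factor multiplies the fairness guarantee. The decompositions of Carr and Vempala [CV02] and Lavi and Swamy [LS11] scale utilities in the same way. We use their ellipsoid argument with a stronger oracle. The complexity of combining fairness with efficiency is studied in [AHMS23] for deterministic allocations and in [CHR24] for envy-free lotteries. Best-of-both-worlds results [FSV20, FMNP24, Fei26] have a different aim, namely to combine ex-ante with ex-post fairness.

Our subadditive algorithm splits sparse sets and recombines the pieces along an expander. This idea is due to Kalton and Roberts [KR83], who used it for nearly additive set functions; see also [HK26]. Our expander is the random graph of cuckoo hashing [PR04], and a related graph orientation underlies Feige's rounding. The value-query lower bound uses the symmetry method of Mirrokni, Schapira and Vondrák [MSV08].

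## 2 Notation and Framework

There are $n$ agents and a set $M$ of $m$ goods. Each valuation $v_i:2^M\to\mathbb Q_{\ge0}$ is monotone and has $v_i(\emptyset)=0$. It is *subadditive* if $v_i(S\cup T)\le v_i(S)+v_i(T)$ for all $S,T$. It is *XOS* if it is a maximum of nonnegative additive functions. Submodular valuations are XOS, and XOS valuations are subadditive.

A *value query* returns $v_i(S)$. A *demand query* takes prices $\ell\in\mathbb Q_{\ge0}^M$ and returns a set maximizing $v_i(S)-\ell(S)$, where $\ell(S)=\sum_{j\in S}\ell_j$. Both are allowed unless we say otherwise. An algorithm is *efficient* if its expected running time is polynomial in $n$, $m$ and the encoding length of the values and of its other inputs.

An allocation $A=(A_1,\dots,A_n)$ consists of disjoint sets and has welfare $V(A)=\sum_iv_i(A_i)$. For a lottery $p$ over allocations, put $u_i(p)=\mathbb E_{A\sim p}[v_i(A_i)]$ and $V(p)=\sum_iu_i(p)$.

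Except in Theorem 5.1(a), the fair prior $p^f$ gives $M$ to a uniformly random agent. We write

$$\mu_i=u_i(p^f)=v_i(M)/n,\qquad \bar v=V(p^f)=\sum_i\mu_i .$$

For a rational $\alpha\in[0,1]$, a lottery is *individually $\alpha$-fair* if $u_i(p)\ge(1-\alpha)u_i(p^f)$ for all $i$. The case $\alpha=0$ is ex-ante proportionality. Our benchmark is

$$\mathrm{Opt}_\alpha=\max\{V(p): p\text{ is individually $\alpha$-fair}\}.$$

An algorithm has *ratio* $\rho$ if, on every instance, the distribution of its final allocation is individually $\alpha$-fair and has welfare at least $\rho\cdot\mathrm{Opt}_\alpha$.

A *fractional allocation* is a vector $x\ge0$, given by its nonzero entries, that satisfies

$$\sum_Sx_{i,S}\le1\quad(i\in[n]),\qquad \sum_i\sum_{S\ni j}x_{i,S}\le1\quad(j\in M).$$

Put $u_i(x)=\sum_Sx_{i,S}v_i(S)$ and $V(x)=\sum_iu_i(x)$. Every lottery induces a fractional allocation with the same utilities. The *configuration LP* maximizes $V(x)$, and we denote its value by $\mathrm{LP}$.

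We use two known facts.

**Fact 1** ([NS06, GLS88]). The ellipsoid method efficiently finds an optimal primal solution of polynomial support and an optimal dual solution of the configuration LP. The same holds if the right-hand sides are changed or lower bounds on the $u_i(x)$ are added. Indeed, the exponentially many dual constraints have the form $\pi_i+\ell(S)\ge\omega_iv_i(S)$ with $\ell,\omega\ge0$, and demand queries separate them.

**Fact 2** ([Fei09]). There is an efficient randomized rounding of a fractional allocation $x$ that does not access the valuations and has expected welfare at least $V(x)/2$ for all monotone subadditive valuations.

A *$c$-interpolation* is an efficient algorithm that, given any fractional allocation $x$, samples from a lottery $p$ satisfying (1). The prior itself provides a $0$-interpolation.

**Lemma 2.1.** *For every $\alpha\in[0,1]$, a $c$-interpolation yields an efficient algorithm with ratio $c+(1-c)/n$.*

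*Proof.* Use Fact 1 to maximize $V(x)$ subject to $u_i(x)\ge(1-\alpha)\mu_i$ for all $i$. Then $V(x)\ge\mathrm{Opt}_\alpha$. Apply the interpolation to $x$. By (1), the result $p$ is individually $\alpha$-fair. Since $\mu_i\ge u_i(x)/n$, summing (1) gives $V(p)\ge(c+(1-c)/n)V(x)$. ∎

## 3 Interpolating towards the Fair Prior for Subadditive Valuations

This section proves our main result. Define

$$c_n=\frac12-\frac2{\lfloor\sqrt n\rfloor}\quad(n\ge49),\qquad c_n=\frac1{1000}\quad(3\le n\le48).$$

**Theorem 3.1.** *Consider $n\ge3$ agents with monotone subadditive valuations and demand queries. Given any fractional allocation $x$, an efficient algorithm outputs an explicit lottery $p$ that always satisfies*

$$u_i(p)\ge c_n\,u_i(x)+(1-c_n)\,\frac{v_i(M)}n\qquad\text{for all } i.$$

*Consequently, for every $\alpha\in[0,1]$, including $\alpha=0$, there is an efficient algorithm with ratio $c_n+(1-c_n)/n$. This ratio is $1/2-O(1/\sqrt n)$ and is never below $1/48$.*

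By duality, it suffices to approximate the *gain* $\Lambda=\mathrm{LP}-\bar v\ge0$. The gain may be exponentially smaller than $\bar v$, so we cannot discard even a small fraction of the goods.

We therefore split values into prices and surpluses, and apply Feige's rounding only to the surpluses. All goods that this rounding leaves behind must then be placed at nearly their full price. A small random group of agents takes most of them at no loss. Two further agents share the rest, and a recombination argument bounds their loss in terms of $\Lambda$ rather than $\bar v$.

Assume for now that $n\ge49$, and set

$$k=\lfloor\sqrt n\rfloor\ge7,\qquad \gamma=\frac12\Big(1-\frac2k-\frac1{k^2}\Big),\qquad Q=10^5mn .$$

The *restricted LP* is the configuration LP with its agent constraints tightened to $\sum_Sy_{i,S}\le1/k$. Its dual is

$$\min\ \ell(M)+\frac1k\sum_i\pi_i\qquad\text{subject to}\quad \pi_i\ge v_i(S)-\ell(S)\ \text{ for all } i,S,\qquad \ell,\pi\ge0 .$$

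Call a good $j$ *priced* if $\ell_j>0$.

> **Algorithm 1: Price-Mix**
>
> **Input:** $n\ge49$ subadditive valuations. **Output:** a random allocation.
>
> 1. Compute an optimal solution $x^*$ of the configuration LP, an optimal solution $y$ of the restricted LP, and an optimal dual solution $(\ell,\pi)$ of the latter. Define
> $$g_i(S)=v_i(S)-\ell(S),\qquad h_i(S)=\max_{T\subseteq S}g_i(T),$$
> $$d_i=\pi_i-g_i(M),\qquad w_i=\sum_Sx^*_{i,S}\,h_i(S).$$
> 2. Let $a,b$ be the two agents with the smallest values of $d_i/4+\gamma w_i$. Call the other agents *ordinary*.
> 3. Apply Fact 2 to $x^*$ restricted to the ordinary agents, obtaining disjoint sets $T_i'$. Choose $T_i\subseteq T_i'$ with $g_i(T_i)=h_i(T_i')$.
> 4. Generate $4Q$ independent *drafts*. In a draft, each ordinary agent $i$ independently picks a set $S$ with probability $2y_{i,S}$, in which case she is *drafted*. With the remaining probability she is not drafted. Let $R_r$ be the set of priced goods that nobody picks in draft $r$.
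> 5. Give each of $a$ and $b$ a table of $Q$ cells. Assign to each draft one independent uniformly random cell in each table. For every good $j$, find an injective map $\chi_j$ that sends each draft $r$ with $j\in R_r$ to one of its two cells. If some $\chi_j$ does not exist, return to Step 4.
> 6. Choose a draft $r$ uniformly and output the following allocation $A^r$. Each ordinary agent $i$ who is not drafted in $r$ receives $T_i$. Each remaining good that was picked in $r$ goes to one agent who picked it. Each remaining good $j\in R_r$ goes to the owner of the cell $\chi_j(r)$.

One demand query evaluates $h_i(S)$ and finds a maximizer: use the prices $\ell$ on $S$ and prices above $v_i(M)$ elsewhere. Finding $\chi_j$ is a bipartite matching problem.

The analysis has two parts. The first says that approximating the gain suffices.

**Lemma 3.2.** *Let $c\in[0,1]$ be rational. Suppose that an efficient algorithm always returns an allocation of welfare at least $\bar v+c\Lambda$ on instances with $n$ subadditive agents. Then there is a $c$-interpolation for these instances, and it outputs its lottery explicitly.*

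The second says that the gain can be approximated.

**Lemma 3.3.** *For $n\ge3$ subadditive agents, an efficient algorithm always returns an allocation of welfare at least $\bar v+c_n\Lambda$.*

These two lemmas and Lemma 2.1 imply Theorem 3.1. For the bound $1/48$, note that the ratio is at least $1/n$ and that $c_n\ge3/14$ for $n\ge49$.

*Proof of Lemma 3.2.* We follow [CV02]. Put $t_i=c\,u_i(x)+(1-c)\mu_i$ and $u(A)=(v_i(A_i))_{i\in[n]}$. For rational $\omega\ge0$, the valuations $\omega_iv_i$ are subadditive, and their LP value is at least $\sum_i\omega_iu_i(x)$. The assumed algorithm therefore finds an allocation $A$ with $\omega\cdot u(A)\ge\omega\cdot t$.

Consider the following system in $(\omega,z)$:

$$\omega\ge0,\qquad \omega\cdot t\ge z+1,\qquad \omega\cdot u(A)\le z\ \text{ for all allocations }A .$$

If a point satisfies the first two conditions, the allocation just found gives a violated constraint. All constraints have polynomial encoding length. The ellipsoid method [GLS88] thus certifies infeasibility after generating a set $\mathcal A$ of polynomially many allocations, and the system restricted to $\mathcal A$ is still infeasible.

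By scaling, $\max_{A\in\mathcal A}\omega\cdot u(A)\ge\omega\cdot t$ for every $\omega\ge0$. By LP duality, some lottery $p$ on $\mathcal A$ has $u_i(p)\ge t_i$ for all $i$. A linear program of polynomial size finds it. ∎

Before proving Lemma 3.3, we record some properties of the prices. The function $g_i$ is subadditive on disjoint sets and is at most $\pi_i$. Hence, for $T\subseteq S$,

$$g_i(T)\ \ge\ g_i(S)-g_i(S\setminus T)\ \ge\ g_i(S)-\pi_i .$$

If $y_{i,S}>0$, then $g_i(S)=\pi_i$ by complementary slackness. Applying the last display to such a set $S$, and then to $S=M$, gives

$$g_i(T)\ge0\quad\text{whenever } T\subseteq S\text{ and }y_{i,S}>0, \tag{2}$$

$$g_i(T)\ge-d_i\quad\text{for all }T\subseteq M. \tag{3}$$

In particular $d_i\ge0$. Let $\bar d$ and $\bar\pi$ be the averages of the $d_i$ and the $\pi_i$. The definition of $d_i$ gives

$$\ell(M)=\bar v+\bar d-\bar\pi. \tag{4}$$

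The restricted LP has value $\ell(M)+(n/k)\bar\pi\le\mathrm{LP}$, and $n/k\ge k$. Together with (4), this gives $\bar d+(k-1)\bar\pi\le\Lambda$, so

$$\bar\pi\le\frac{\Lambda}{k-1}. \tag{5}$$

**Claim 3.4.** *Each execution of Steps 4 and 5 succeeds with probability at least $1-1/n$.*

*Proof.* Fix a priced good $j$ and let $y_{ij}=\sum_{S\ni j}y_{i,S}\le1/k$. Complementary slackness gives $\sum_iy_{ij}=1$. Therefore

$$\Pr[j\in R_r]=\prod_{i\ne a,b}(1-2y_{ij})\le e^{-2(1-2/k)}\le e^{-10/7}<0.24 .$$

Form a bipartite multigraph on the $2Q$ cells, with one edge joining the two cells of each draft $r$ for which $j\in R_r$. If every component has at most one cycle, the edges can be assigned to distinct endpoints, and $\chi_j$ exists.

Otherwise the graph contains two cycles joined by a path (possibly of length zero), or two vertices joined by three internally disjoint paths. In either case it contains a path and two further edges, one from each end of the path to a vertex of the path.

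A path with $s$ edges has at most $2Q^{s+1}$ possible vertex sequences. There are at most $(s+1)^2$ choices for the other endpoints of the two further edges. The probability that $s+2$ specified edges are realized by distinct drafts is at most $(4Q\cdot0.24/Q^2)^{s+2}=(0.96/Q)^{s+2}$. So $\chi_j$ fails to exist with probability at most

$$\frac2Q\sum_{s\ge0}(s+1)^2(0.96)^s=\frac{61250}{Q}<\frac1{mn}.$$

A union bound over the goods finishes the proof. ∎

**Claim 3.5.** *The output of Algorithm 1 has expected welfare at least $\bar v+(c_n+2/k^3)\Lambda$.*

*Proof.* Every priced good is allocated in $A^r$, so

$$V(A^r)=\ell(M)+\sum_ig_i(A^r_i).$$

We bound the terms of the sum for three kinds of agents.

*Drafted agents.* Each receives a subset of the set she picked. By (2), she contributes at least zero.

*Ordinary agents who are not drafted.* The function $h_i$ is monotone and has $h_i(\emptyset)=0$. It is also subadditive, because any subset of $S\cup S'$ splits into disjoint subsets of $S$ and $S'$. Fact 2 therefore gives

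$$\mathbb E\Big[\sum_{i\ne a,b}g_i(T_i)\Big]\ge\frac12\,(W-w_a-w_b),\qquad\text{where } W=\sum_iw_i .$$

In a fresh draft, a given agent is drafted with probability at most $2/k$. By Claim 3.4, conditioning on the success of Step 5 raises this probability by at most $1/n\le1/k^2$. Steps 4 and 5 and the choice of $r$ are independent of Step 3, and $g_i(T_i)\ge0$. These agents thus contribute at least $\gamma(W-w_a-w_b)$ in expectation.

*Agents $a$ and $b$.* Fix everything except the choice of $r$. Consider the drafts assigned to one cell of the table of $a$. Their bundles $A^r_a$ are pairwise disjoint, because each $\chi_j$ is injective. By subadditivity and (3), the sum over these drafts satisfies

$$\sum_r g_a(A_a^r)\ \ge\ g_a\Big(\bigcup_rA_a^r\Big)\ \ge\ -d_a .$$

There are $Q$ cells and $4Q$ drafts, so the average of $g_a(A^r_a)$ over all drafts is at least $-d_a/4$. The same argument applies to $b$.

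We now add the contributions. The choice of $a$ and $b$ gives

$$\frac{d_a+d_b}4+\gamma(w_a+w_b)\ \le\ \frac{\bar d}2+\frac{2\gamma W}n\ \le\ \frac{\bar d}2+\frac{2\gamma W}{k^2}.$$

Since $h_i\ge g_i$ and $x^*$ uses each good at most once, we also have $W\ge\mathrm{LP}-\ell(M)$. Put $\beta=\gamma(1-2/k^2)\in(0,1/2)$. Using (4) and then (5),

$$\begin{aligned}
\mathbb E[V(A^r)]&\ge\ell(M)+\beta W-\bar d/2\\
&\ge\beta\,\mathrm{LP}+(1-\beta)\,\ell(M)-\bar d/2\\
&=\bar v+\beta\Lambda+(1/2-\beta)\,\bar d-(1-\beta)\,\bar\pi\\
&\ge\bar v+\frac{k\beta-1}{k-1}\,\Lambda .
\end{aligned}$$

Finally, $\beta\ge\frac12-\frac1k-\frac3{2k^2}+\frac2{k^3}$. For $k\ge7$ this yields

$$(k\beta-1)-(k-1)\Big(\frac12-\frac2k\Big)\ \ge\ \frac12-\frac7{2k}+\frac2{k^2}\ \ge\ \frac2{k^2}.$$

Dividing by $k-1$ proves the claim. ∎

*Proof of Lemma 3.3.* If $\Lambda=0$, give $M$ to an agent who values it most. Assume from now on that $\Lambda>0$.

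Suppose first that $n\ge49$. No allocation has welfare above $\bar v+\Lambda$. By Claim 3.5, Algorithm 1 therefore reaches $\bar v+c_n\Lambda$ with probability at least $2/k^3$. This threshold is known, so we repeat the algorithm until it is reached.

Now let $3\le n\le48$. Replace each agent by $\lceil49/n\rceil$ copies, obtaining $N\in[49,96]$ agents. This leaves $\bar v$ unchanged and does not decrease $\mathrm{LP}$. The first case gives an allocation $(S_1,\dots,S_N)$ to the copies with welfare at least $\bar v+\frac3{14}\Lambda$. By monotonicity, we may assume that it partitions $M$.

Put $U_s=S_1\cup\dots\cup S_s$ and $U_0=\emptyset$. For each $s$, try all $n^3$ ways of giving the three sets $U_{s-1}$, $S_s$ and $M\setminus U_s$ to original agents. Output the best allocation found, and write its welfare as $\bar v+G$.

Let $f=\frac1n\sum_iv_i$. This function is subadditive and has $f(M)=\bar v$. Giving the three sets to three distinct random agents shows that

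$$f(U_{s-1})+f(S_s)+f(M\setminus U_s)\le\bar v+G\le f(U_s)+f(M\setminus U_s)+G .$$

Hence $f(S_s)\le f(U_s)-f(U_{s-1})+G$, and so $\sum_sf(S_s)\le\bar v+NG$.

Next, for agents $i\ne i'$, subadditivity gives

$$v_i(S_s)-v_{i'}(S_s)\le v_i(S_s)+v_{i'}(M\setminus S_s)-v_{i'}(M)\le\bar v+G-v_{i'}(M).$$

The outer inequality also holds for $i=i'$, because giving $M$ to $i'$ was one of the candidates. Averaging over $i'$ gives $v_i(S_s)\le f(S_s)+G$.

The allocation to the copies thus has welfare at most $\bar v+2NG$. It follows that $G\ge 3\Lambda/(14\cdot192)=\Lambda/896\ge c_n\Lambda$. ∎

## 4 Simple Mixing at the Level of Goods for XOS Valuations

For XOS valuations there is a simpler algorithm with a good constant for every $n\ge3$. It reads only $x$ and makes no queries. Two random agents ask for all the goods, the others ask for sets drawn from $x$, and conflicts are resolved separately for each good.

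Put $c=1-(1-1/n)^{n-2}$ and $x_{ij}=\sum_{S\ni j}x_{i,S}$. For each good there are $2n$ possible *requests*, denoted $(i,\mathrm{set})$ and $(i,\mathrm{all})$.

> **Algorithm 2: Pair-Mix**
>
> **Input:** a fractional allocation $x$ for $n\ge3$ agents. **Output:** a random allocation.
>
> 1. Choose a uniformly random pair $P$ of distinct agents. Independently, each agent $i$ draws $S_i=S$ with probability $x_{i,S}$, and $S_i=\emptyset$ with the remaining probability.
> 2. Each $i\in P$ makes the request $(i,\mathrm{all})$ for every good. Each $i\notin P$ makes the request $(i,\mathrm{set})$ for every good in $S_i$.
> 3. For each good $j$, independently draw an order of the $2n$ requests from the distribution in Claim 4.2. The first request in this order that was made for $j$ wins $j$.

**Theorem 4.1.** *For $n\ge3$ agents with XOS valuations, Algorithm 2 is a $c$-interpolation with $c=1-(1-1/n)^{n-2}$. Consequently, with demand queries and for every $\alpha\in[0,1]$, there is an efficient algorithm with ratio $1-(1-1/n)^{n-1}$.*

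We first construct the distributions used in Step 3.

**Claim 4.2.** *For each good $j$, one can compute from $x$ in polynomial time a distribution over orders with the following property. For every $i$, the request $(i,\mathrm{set})$ wins $j$ with probability at least $c\,x_{ij}$, and $(i,\mathrm{all})$ wins $j$ with probability at least $(1-c)/n$.*

*Proof.* For a set $F$ of requests, let $\varphi(F)$ be the probability that some request in $F$ is made for $j$. The function $\varphi$ is monotone and submodular. The winning probabilities under a fixed order form the greedy vector of $\varphi$ for that order.

By Edmonds' theorem [Edm70], any $z\ge0$ with $z(F)\le\varphi(F)$ for all $F$ is dominated by a convex combination of greedy vectors. Such a combination can be found in polynomial time when $\varphi$ can be evaluated [GLS88]. It remains to check these inequalities for the vector $z$ of target probabilities.

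Fix $F$. Let $\xi_i=x_{ij}$ if $(i,\mathrm{set})\in F$, and $\xi_i=0$ otherwise. Put $X=\sum_i\xi_i\le1$. Let $D=\{i:(i,\mathrm{all})\notin F\}$ and $s=|D|$. Then $1-\varphi(F)$ equals

$$H(\xi)=\binom n2^{-1}\sum_{P\subseteq D,\ |P|=2}\ \prod_{i\notin P}(1-\xi_i),$$

which is easy to evaluate. The required inequality is

$$H(\xi)\le c\,(1-X)+(1-c)\,\frac sn . \tag{6}$$

This is trivial for $s\le1$, so let $s\ge2$.

A product of nonnegative, nonincreasing affine functions of one variable is convex. Hence $H$ is convex on each segment from $0$ to a nonnegative vector with coordinate sum $1$. It thus suffices to prove (6) for all $\xi\ge0$ with $X=0$ or $X=1$. For $X=0$, it follows from $H(0)\le s/n$.

Let $X=1$. By Maclaurin's inequality, the average of $\prod_{i\in D\setminus P}(1-\xi_i)$ over the pairs $P\subseteq D$ is at most $(1-\xi(D)/s)^{s-2}$. Therefore

$$H(\xi)\le\frac{s(s-1)}{n(n-1)}\Big(1-\frac{\xi(D)}s\Big)^{s-2}\prod_{i\notin D}(1-\xi_i).$$

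The last $n-2$ factors fall short of $1$ by a total of $\frac{s-2}s\xi(D)+1-\xi(D)\ge\frac{s-2}s$. By the AM–GM inequality,

$$H(\xi)\le\frac sn\,J(s),\qquad J(s)=\frac{s-1}{n-1}\Big(1-\frac{s-2}{s(n-2)}\Big)^{n-2}.$$

For real $s\in[2,n]$, the expression in parentheses is at least $1-1/s$. Hence

$$(\ln J)'(s)\ge\frac1{s-1}-\frac{2/s^2}{1-1/s}=\frac{s-2}{s(s-1)}\ge0 .$$

Thus $J(s)\le J(n)=1-c$, which proves (6). ∎

*Proof of Theorem 4.1.* Fix an agent $i$ and condition on $S_i=S$. For $j\in S$, the conditional probability that $(i,\mathrm{set})$ wins $j$ does not depend on which set containing $j$ was drawn. By Claim 4.2, it is at least $c$. Since $v_i$ is XOS, some nonnegative additive function lies below $v_i$ and agrees with it on $S$. Linearity of expectation gives

$$\mathbb E\big[v_i(A_i)\mathbf 1_{i\notin P}\mid S_i=S\big]\ge c\,v_i(S).$$

The same argument, with an additive function that agrees with $v_i$ on $M$, gives

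$$\mathbb E\big[v_i(A_i)\mathbf 1_{i\in P}\big]\ge(1-c)\,v_i(M)/n .$$

Averaging the first inequality over $S$ and adding the second proves (1). Lemma 2.1 gives the ratio $c+(1-c)/n=1-(1-1/n)^{n-1}$. ∎

### 4.1 The welfare guarantees are asymptotically tight

We use the following lower bounds for unconstrained welfare maximization. For fixed $n$, a randomized protocol needs superpolynomial communication in $m$ to beat any of these ratios by a constant:

- $1-(1-1/n)^n$ for XOS valuations [DNS10];
- $\frac12+\frac1{2n}$ for subadditive valuations [DNS10];
- $\frac12$ for two subadditive valuations [EFN+19].

An efficient algorithm gives a protocol with polynomial communication. The bounds also apply to guarantees in expectation, because one can take the best of several runs.

**Theorem 4.3.** *Fix $\varepsilon>0$ and $\alpha\in[0,1]$.*

*(a) For all sufficiently large $n$, no efficient algorithm has ratio $1/2+\varepsilon$ for subadditive valuations, or $1-1/e+\varepsilon$ for XOS valuations.*

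*(b) There is no $\varepsilon$-interpolation for two subadditive agents.*

*Proof.* (a) Take an unconstrained instance with $n_0$ agents and add $n-n_0$ agents with zero valuations. Give $M$ to each original agent with probability $1/n$, and use a welfare-optimal allocation otherwise. This lottery is proportional, so $\mathrm{Opt}_\alpha$ is at least $1-n_0/n$ times the unconstrained optimum. Choosing first $n_0$ and then $n$ large enough contradicts [DNS10].

(b) Lemma 2.1 with $\alpha=1$ would give the unconstrained ratio $(1+\varepsilon)/2$, contradicting [EFN+19]. ∎

### 4.2 Further fairness properties

**Surpluses.** Inequality (1) can be written as $u_i(p)-\mu_i\ge c\,(u_i(x)-\mu_i)$. Each agent thus keeps a $c$ fraction of her surplus over the prior, however small that surplus is. In particular, the lottery of Lemma 2.1 satisfies

$$V(p)-V(p^f)\ge c\,\big(\mathrm{Opt}_\alpha-V(p^f)\big).$$

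**Unequal entitlements.** Suppose that the prior gives $M$ to agent $i$ with rational probability $\eta_i$. Assume that $\sum_i\eta_i=1$ and that $\eta_i\le1/k^2$ for all $i$, for some integer $k\ge7$. Then (1) holds for subadditive valuations with $\mu_i=\eta_iv_i(M)$ and $c=1/2-2/k$.

To see this, run Algorithm 1 with this $k$ and read all averages in Claim 3.5 and in (4) as $\eta$-weighted. The analysis uses only the following facts about the weights, and each remains true:

- $n\ge k^2$;
- $\frac1k\sum_i\pi_i\ge k\bar\pi$ and $\sum_i\eta_iw_i\le W/k^2$;
- the two smallest of $n$ numbers sum to at most twice their weighted average, because no weight exceeds $1/2$.

## 5 Limits of Interpolation

We finally show that the choice of fairness notion and the use of demand queries both matter. The bounds in this section are unconditional.

**Theorem 5.1.** *The following hold for XOS valuations with value and demand queries.*

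*(a) Fix $\alpha\in[0,1]$ and $\varepsilon>0$. If the prior is an arbitrary given lottery, no efficient algorithm has ratio $5\alpha+\varepsilon$, even for three agents.*

*(b) Call a lottery ex-ante envy-free if $\mathbb E[v_i(A_i)]\ge\mathbb E[v_i(A_{i'})]$ for all $i,i'$. For $n\ge3$, no efficient algorithm samples, on every instance, from an ex-ante envy-free lottery with at least $4/\sqrt n$ times the welfare of the best such lottery.*

Simple-Mix, run with Feige's XOS algorithm, has ratio $(1-1/e)\alpha$ for every prior. Part (a) shows that this is optimal up to a constant factor when nothing is assumed about the prior.

*Proof.* Fix an integer $q\ge2$, let $t$ be a large multiple of $5q$, and put $U=[t]\times[q]$ and $\theta=6t/(5q)$. Take the graphs of independent random functions $[t]\to[q]$. By the Chernoff and union bounds, we obtain $K=e^{\Omega(t)}$ sets $T_1,\dots,T_K\subseteq U$ of size $t$ whose pairwise intersections have size at most $\theta$.

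Alice and Bob hold nonempty sets $X,Y\subseteq[K]$. Deciding whether they intersect needs $\Omega(K)$ bits of randomized communication [KS92]. In each part we define valuations that depend on at most one of $X$ and $Y$, and we exhibit a welfare gap of order $t^2$. An efficient algorithm with the stated ratio would let the players decide the question by estimating its welfare from a constant number of runs. This would use only $\mathrm{poly}(t)$ bits.

(a) Let $q=2$ and $M=U\cup\{z\}$. Define

$$v_1(S)=\max_{r\in X}|S\cap T_r|,\qquad v_2(S)=\max\Big\{t\,\mathbf 1_{z\in S},\ \max_{r\in Y}|S\cap(U\setminus T_r)|\Big\},\qquad v_3(S)=t^2\,\mathbf 1_{z\in S}.$$

The prior gives $U$ to agent 1 and $z$ to agent 2, so each of them has utility $t$.

If $r\in X\cap Y$, the allocation $(T_r,\,U\setminus T_r,\,\{z\})$ is individually $0$-fair and has welfare at least $t^2$.

Suppose that $X\cap Y=\emptyset$. Agents 1 and 2 always have total value at most $2t$. When agent 3 holds $z$, their total is at most

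$$\max_{r\ne r'}|T_r\cup(U\setminus T_{r'})|\le t+\theta=1.6\,t .$$

If this happens with probability $\zeta$, then fairness requires $2t-0.4\,t\zeta\ge2t(1-\alpha)$. Hence $\zeta\le5\alpha$, and $\mathrm{Opt}_\alpha\le5\alpha t^2+2t$.

(b) Let $q=\lceil2\sqrt n\rceil$ and $M=U$. Agent 1 has $v_1(S)=t\max_{r\in X}|S\cap T_r|$. Every other agent has

$$v(S)=\max\Big\{\min(|S|,\theta),\ \max_{r\notin Y}|S\cap T_r|\Big\},$$

where an empty maximum is $0$.

If $r\in X\cap Y$, give $T_r$ to agent 1 and $\theta$ other goods to each remaining agent. This is possible because $(n-1)\theta\le(q-1)t$. Agent 1 has her maximum value $t^2$, and the others value every bundle at $\theta$. So the allocation is envy-free.

If $X\cap Y=\emptyset$, then $v_1\le t\,v$. Since $\sum_{i\ge2}v(A_i)\le|U|=tq$, ex-ante envy-freeness forces $\mathbb E[v(A_1)]\le tq/(n-1)$. The welfare is then at most $t^2q/(n-1)+tq$, and $q/(n-1)<4/\sqrt n$. ∎

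For submodular valuations, value queries suffice for a $(1-1/e)$-approximation of unconstrained welfare [Von08]. They do not suffice under proportionality.

**Theorem 5.2.** *Fix an odd $n\ge3$ and $\alpha\in[0,1]$. For monotone submodular valuations, no efficient algorithm that uses only value queries has ratio $9\sqrt{\alpha+1/n}$.*

In particular, our results cannot be obtained by a reduction that uses only value queries and black-box calls to the algorithm of [Von08] on rescaled valuations.

*Proof.* We may assume that the stated ratio is at most $1$. Choose a rational $\delta\le1/2$ with $\delta^2\ge\alpha+1/n$ and $8\delta<9\sqrt{\alpha+1/n}$.

There are $nt$ goods, where $t\to\infty$. Agent $n$ has $v_n(S)=|S|$. The other agents form pairs, and the pairs have disjoint blocks of $2t$ goods. Each block $B$ is split uniformly at random into halves $B'$ and $B''$. An agent $i$ with block $B$ has

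$$v_i(S)=(1-\delta)\frac{|S\setminus B|}t+\psi\Big(\frac{|S\cap B'|}t,\frac{|S\cap B''|}t\Big),$$

where

$$\psi(x,y)=x+y-\frac{(x+y)^2}4+\frac{\max(|x-y|-\delta,0)^2}4 .$$

Both partial derivatives of $\psi$ are continuous, nonincreasing in each variable, and zero at $(1,1)$. Hence $v_i$ is monotone and submodular. Moreover $v_i(M)=(1-\delta)(n-2)+1$, so

$$(1-\delta)(1-1/n)\le\mu_i\le1-\delta\qquad(i<n).$$

*A good proportional lottery exists.* With probability $1-\delta/2$, give the two halves of each block to its two agents and the remaining $t$ goods to agent $n$. Otherwise give everything to agent $n$. Since $\psi(1,0)\ge1-\delta/2$, each agent $i<n$ expects at least $(1-\delta/2)^2\ge\mu_i$. Agent $n$ always receives at least $t=\mu_n$. Hence $\mathrm{Opt}_\alpha\ge nt\delta/2$.

*The algorithm cannot find one.* Call a set *balanced* if its two arguments of $\psi$ differ by at most $\delta$ in every block. By Hoeffding's inequality, a fixed set is unbalanced with probability $e^{-\Omega(t)}$.

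Run the algorithm on the submodular valuations obtained by deleting the last term of $\psi$. These do not depend on the random halves. So with probability $1-o(1)$, all queried sets and all output bundles are balanced. In that event, the run on the true valuations is identical.

For a balanced set $S$, put $\sigma=|S\cap B|/t$. Then

$$v_i(S)=(1-\delta)\frac{|S|}t+\delta\sigma-\frac{\sigma^2}4\le(1-\delta)\frac{|S|}t+\delta^2 .$$

The fairness guarantee holds for every choice of halves, and hence on average over them. It follows that, for $i<n$,

$$\frac{\mathbb E|A_i|}t\ge(1-\alpha)\Big(1-\frac1n\Big)-2\delta^2-o(1)\ge1-3\delta^2-o(1).$$

This leaves $\mathbb E|A_n|/t\le1+3n\delta^2+o(1)\le4n\delta^2+o(1)$. The other agents contribute at most $n^2=o(t)$ to the welfare. On some instance the ratio is therefore at most $8\delta+o(1)$. ∎
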